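# The Demonstration Cost of Tabular Policy Contrastive Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Contrastive Imitation Learning (PCIL) replaces the binary discriminator of adversarial imitation with an InfoNCE encoder and rewards cosine similarity to the expert. Its existing analysis linearizes the loss and concludes that the method matches distributions in total variation. We show that the actual loss and reward do not inherit the statistical guarantee of distribution matching.

We study exact equilibria in tabular problems of size $k$, with independent expert samples and temperature $\tau\le1$. The expert puts mass at most $(1-\kappa)/2$ on each point, where $\kappa\le1/3$. In the worst case, PCIL needs $\Omega(k/(\tau\kappa^2\varepsilon^2))$ samples to reach a small error $\varepsilon$, while idealized GAIL needs $O(k/\varepsilon^2)$. To retain a state of small expert mass $t$, PCIL needs $\Omega(k/(\tau t^2))$ samples, while GAIL needs $O(k/t)$. Both lower bounds hold for every embedding dimension $d\ge2$ and every number of negatives. Both are tight when either the number of negatives or $1/\tau$ is bounded.

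## 1 Introduction

Adversarial imitation learning (AIL) trains a policy against a reward that tells its behavior apart from an expert's. In GAIL, this reward comes from a binary classifier (Ho & Ermon, 2016). Huang et al. (2023) argue that a classifier places too little structure on its representation. Their method, PCIL, embeds transitions on a sphere, pulls expert samples together, and pushes agent samples away. The policy is then rewarded for cosine similarity to the expert.

PCIL is supported by a reduction to apprenticeship learning. After a Taylor expansion, the encoder maximizes the reward gap between expert and agent, and Theorem 1 of Huang et al. compares this gap with total variation. Gui et al. (2026) use the same argument for a factorized extension. If the reduction were accurate up to constants, PCIL would need no more demonstrations than total variation matching. Neither work treats the unexpanded loss or a finite dataset.

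In this paper, we treat both and find an obstruction. A finite dataset misses some states that the expert really visits. The encoder can push these states to the opposite hemisphere, where they receive a large penalty at any temperature. Meanwhile, it registers wrong frequencies among demonstrated states through very small displacements, which receive a very small penalty. The policy therefore gives up well-demonstrated behavior in order to avoid a little undemonstrated behavior.

Our contributions concern exact equilibria of tabular PCIL with $\tau\le 1$.

1. We prove that PCIL needs a factor $\Omega(1/(\tau\kappa^2))$ more demonstrations than GAIL in the worst case.
2. We construct problems where, given $N$ samples, PCIL never visits a state that is expected to occur on the order of $\sqrt{kN/\tau}$ times in its dataset.
3. We prove matching upper bounds when the number of negatives or $1/\tau$ is bounded. We also show that the factor $1/\tau$ disappears if the policy plays directly against the InfoNCE loss.

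## 2 Preliminaries

### 2.1 Notations

We consider a finite Markov decision process (MDP) with discount $\gamma$, where action sets may depend on the state. Let $\mathcal X$ be the set of encoder inputs, with $|\mathcal X|\le k$. Huang et al. write their loss on state-action pairs and implement it on states, so we allow either choice.

Each policy $\pi$ has a normalized discounted occupancy $\rho_\pi$ on $\mathcal X$. These occupancies form a convex polytope. The expert's occupancy is $P$, and $\hat P$ is the empirical distribution of $N$ independent draws from $P$. The error of a policy is
$$\mathrm{TV}(P,\rho_\pi)=\tfrac12\sum_x|P(x)-\rho_\pi(x)|.$$
This is its largest loss in normalized return over rewards $\mathcal X\to[0,1]$.

For $\kappa\in[0,1/3]$, a distribution is **$\kappa$-spread** if every point has mass at most $(1-\kappa)/2$. The letters $c,C,N_0$ denote positive absolute constants.

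### 2.2 Policy Contrastive Imitation Learning

Throughout, fix a dimension $d\ge2$, a number of negatives $n\ge1$, and a temperature $\tau\in(0,1]$. Put $\beta=1/\tau$. An encoder is any map $\Phi$ from $\mathcal X$ to the unit sphere of $\mathbb R^d$. Against an agent occupancy $Q$, its loss is
$$
L(\Phi;Q)=\mathbb E\left[-\log\frac{e^{\beta\Phi(x)\cdot\Phi(y_0)}}{\sum_{j=0}^ne^{\beta\Phi(x)\cdot\Phi(y_j)}}\right].
$$
The anchor $x$ and the positive $y_0$ have law $\hat P$. The negatives $y_1,\dots,y_n$ have law $Q$, and all draws are independent. The reward is
$$
r_\Phi(y)=\Phi(y)\cdot m,\qquad m=\mathbb E_{\hat P}\Phi .
$$

An encoder is **optimal for $Q$** if it minimizes $L(\cdot\,;Q)$. A policy $\pi$ is a **PCIL equilibrium** if it maximizes the return for some convex combination of rewards $r_\Phi$, with each $\Phi$ optimal for $\rho_\pi$. Convex combinations ensure existence, by Kakutani's theorem. Our bounds hold for every equilibrium, including those supported by a single encoder.

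## 3 The Demonstration Cost of PCIL

### 3.1 Overview

Table 1 summarizes the results. By GAIL we mean its usual idealization without an entropy bonus: a policy minimizing the Jensen–Shannon divergence between $\rho_\pi$ and $\hat P$.

| Method | Error at most $\varepsilon$ | Keep half of a state of mass $t$ ($\kappa=1/3$) |
|---|---|---|
| GAIL | $O(k/\varepsilon^2)$ | $O(k/t)$ |
| PCIL, lower bound | $\Omega(k/(\tau\kappa^2\varepsilon^2))$ | $\Omega(k/(\tau t^2))$ |
| PCIL, if $\min\{n,1/\tau\}=O(1)$ | $O(k/(\tau\kappa^2\varepsilon^2))$ | $O(k/(\tau t^2))$ |

*Table 1. Worst-case sample size beyond which a method succeeds with probability $0.9$, for $\kappa$-spread experts, $k\ge7$, and sufficiently small $\varepsilon$ and $t$.*

The following heuristic guides the construction. The expert can place mass of order $k/N$ outside the dataset, and the cosine reward charges it order $k/N$ for this. A suitable shift of mass $t$ among demonstrated states is charged only about $\tau\kappa^2t^2$. The shift is therefore attractive until these two quantities meet.

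### 3.2 A Lower Bound for the Cosine Reward

In the next two theorems, the discount may be any $\gamma\in[2/3,1)$ when the encoder reads states. When it reads state-action pairs, our construction uses $1-\gamma=\Theta(1/N)$. As usual in a worst-case bound, the MDP depends on $N$.

**Theorem 1** (Lower bound). *Let $k\ge7$, $N\ge N_0$ and $\kappa\in[0,1/3]$. There are an MDP with $|\mathcal X|\le k$ and a deterministic $\kappa$-spread expert such that, with probability at least $0.9$, every PCIL equilibrium satisfies*
$$
\mathrm{TV}(P,\rho_\pi)\ \ge\ c\,\min\left\{1,\ \frac1\kappa\sqrt{\frac{k}{\tau N}}\right\}.
$$
*For $\kappa=0$, the minimum is $1$. The same bound holds for the loss in normalized return under a fixed $\{0,1\}$-valued reward for which the expert is optimal.*

The MDP does not depend on $d$ or $n$, so a wider embedding or more negatives cannot help. Nor does the failure come from tie-breaking. The equilibrium occupancy is unique, and at every other occupancy, every optimal encoder strictly prefers the bad policy to the expert. This includes the case where the agent starts as an exact copy of the expert.

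### 3.3 Rare Behaviors

The separation becomes quadratic when we ask whether one particular behavior survives.

**Theorem 2** (A demonstrated state is abandoned). *Let $k\ge7$ and*
$$
\frac kN\le t\le c\min\left\{1,\sqrt{\frac{k}{\tau N}}\right\}.
$$
*There are an MDP with $|\mathcal X|\le k$, a deterministic $\tfrac13$-spread expert, and a point $g$ with $P(g)=t$ such that, with probability at least $0.9$, every PCIL equilibrium has $\rho_\pi(g)=0$.*

For large $N$ and the largest allowed $t$, the expected number of copies of $g$ in the dataset is $c\sqrt{kN/\tau}$.

### 3.4 Theoretical Analysis of Tightness

The encoder and the policy optimize different objectives, so an equilibrium need not minimize the divergence defined by the loss. Nevertheless, the loss controls the variance of the cosine reward, and this gives a guarantee.

**Theorem 3** (Upper bound). *For every MDP with $|\mathcal X|\le k$ and every $\kappa$-spread expert with $\kappa>0$,*
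$$
\mathbb E\left[\sup_{\text{equilibria }\pi}\mathrm{TV}(P,\rho_\pi)\right]
\le C\sqrt{\min\{n,1/\tau\}}\cdot\frac1\kappa\sqrt{\frac{k}{\tau N}}.
$$

By Markov's inequality, Theorems 1 and 2 are tight when $\min\{n,1/\tau\}$ is bounded. This covers $n=1$, the case analyzed by Huang et al., at every $\tau\le1$. It also covers $\tau=1$, the loss displayed in their main text, for every $n$.

Finally, we compare PCIL with two methods that do minimize a divergence. Part (a) is a standard minimum-distance argument.

**Proposition 4** (Baselines). *Consider any MDP with $|\mathcal X|\le k$ and any expert.*

*(a) GAIL has expected error at most $3\sqrt{k/N}$. With probability at least $0.9$, it satisfies $\rho_\pi(x)\ge P(x)/2$ for all $x$ with $P(x)\ge Ck/N$.*

*(b) If the expert is $\kappa$-spread with $\kappa>0$, any policy maximizing $\min_\Phi L(\Phi;\rho_\pi)$ has expected error at most $C\kappa^{-1}\sqrt{k/N}$.*

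Part (b) uses the same encoders and loss as PCIL, and its bound does not involve $\tau$. The temperature penalty in Theorem 1 is therefore caused by the cosine reward.

The environments are described in Appendix A, and all proofs are in Appendix B.

## 4 Related Work

### 4.1 Imitation Learning

Rajaraman et al. (2020) prove minimax lower bounds for tabular imitation using states of mass about $1/N$ that the dataset misses. We borrow this device. In our construction, the algorithm amplifies a missing mass of order $k/N$ into an error of order $\kappa^{-1}\sqrt{k/(\tau N)}$.

The closest algorithm-specific result is due to Xu et al. (2022). They show that total variation AIL has worst-case normalized error of order $\sqrt{|\mathcal S|/N}$ given $N$ trajectories in episodic MDPs. Our bounds separate PCIL from this distribution-matching rate. Kostrikov et al. (2019) identify a reward bias caused by episode termination, and Zolna et al. (2020) observe that discriminators penalize successful agent episodes. Our examples involve no termination and quantify the cost of penalizing correct behavior.

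Our upper bound follows the pattern of bounding a variance by an expectation (Bartlett et al., 2005). Foster et al. (2024) combine variance with Hellinger distance for behavior cloning, and Zhou et al. (2026) obtain fast AIL rates from a quadratic reward penalty. PCIL has no such penalty, so we derive the variance bound from optimality of the encoder.

### 4.2 Representation Learning for Policy Learning

Huang et al. (2023) and Gui et al. (2026) analyze a linearized contrastive objective at the population level. We know of no earlier finite-sample bound for PCIL. Applying Jensen's inequality to a contrastive loss is standard (Arora et al., 2019), as is the information-theoretic bound on InfoNCE used in Proposition 4(b) (van den Oord et al., 2018; Poole et al., 2019). Nguyen et al. (2026) show that a dominant class can make minority classes collapse in contrastive learning. Their setting has fixed classes and no policy.

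## 5 Conclusion

Exact tabular PCIL needs more demonstrations than GAIL in the worst case, and quadratically more to retain rare behaviors. When both $n$ and $1/\tau$ grow, our sample-size bounds differ by a factor $\min\{n,1/\tau\}$, which we have not closed.

Our constants are not optimized. The implementation of Huang et al. also uses neural encoders, finite training, a replay buffer and a gradient penalty, so our results do not contradict their experiments. They show that a guarantee better than Theorem 1 must use ingredients of this kind or restrict the environment.

## A Environments

Fix a sufficiently small absolute constant $\delta>0$, and set $c=\delta^3$ and $N_0=\delta^{-2}$. For $N\ge N_0$, let $K=\min\{k-6,N\}$ and
$$
\mathcal X=\{0,1,2,g,o\}\cup Z,\qquad Z=\{z_0,\dots,z_K\}.
$$
We call $0,1,2$ **heavy** and the points of $Z$ **light**. Set $P(z_0)=\sigma:=\delta^2/N$, and $P(z_i)=\delta/N$ for $i\ge1$. Write
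$$
\eta=P(Z),\qquad \nu=N^{-1/2},\qquad \omega=\min\{1,\sqrt{\beta\eta}\}.
$$
Since $\delta K/N\le\eta\le2\delta K/N$ and $K\ge\min\{k/7,N\}$, we have
$$
\eta\le2\delta,\quad \sigma\le\delta\eta,\quad \nu\le\delta,\quad \nu^2\le\eta/\delta,\quad
\omega\ge\delta\min\{1,\sqrt{\beta k/N}\}. \tag{1}
$$

We use two environments. Below, $\mathbf 1_x$ is the point mass at $x$.

- **Shift** (Theorem 1). Take $t=c\min\{1,\kappa^{-1}\sqrt{\beta k/N}\}$, $P(g)=0$, and $\mu=(\mathbf 1_1+\mathbf 1_2)/2$.
- **Rare** (Theorem 2). Take $\kappa=1/3$, $P(g)=t$, and $\mu=\mathbf 1_g$. The hypothesis of Theorem 2 gives $N\ge N_0$ and $t\ge\eta$.

In both, $P(0)=(1-\kappa)/2$ and $P(o)=0$, and the points $1,2$ share the remaining mass equally. Then $P(1)\le(1+\kappa)/4\le P(0)$, so $P$ is $\kappa$-spread. By (1),
$$
t\le\delta^2,\qquad \kappa t\le\delta^2\omega. \tag{2}
$$
The bad occupancy avoids all light points and moves mass $t$ from $\mu$ to $0$:
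$$
Q_1=P-P|_Z-t\mu+(t+\eta-\sigma)\mathbf 1_0+\sigma\mathbf 1_o .
$$
Put $Q_\theta=(1-\theta)P+\theta Q_1$ for $\theta\in[0,1]$.

**State encoders.** The state space is $\mathcal X$ and the initial state is $0$. Every state has two actions, $a_E$ and $a_B$, with respective next-state laws
$$
\frac{P-(1-\gamma)\mathbf 1_0}{\gamma},\qquad \frac{Q_1-(1-\gamma)\mathbf 1_0}{\gamma}.
$$
These are distributions because $1-\gamma\le1/3\le P(0)\le Q_1(0)$. A policy that plays $a_B$ with discounted frequency $\theta$ has occupancy $Q_\theta$.

**State-action encoders.** Take $1-\gamma=\sigma$. The initial state $s_*$ has two actions, and we identify $z_0=(s_*,a_E)$ and $o=(s_*,a_B)$. Every other point of $\mathcal X$ is an absorbing state with one action. The two next-state laws are $(P-\sigma\mathbf 1_{z_0})/\gamma$ and $(Q_1-\sigma\mathbf 1_o)/\gamma$.

In either MDP, the occupancies are exactly the $Q_\theta$, and the expert always chooses $a_E$. The expert is optimal for the indicator reward of $\operatorname{supp}\mu$, under which $Q_1$ loses exactly $t$.

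## B Proof

### B.1 Curvature of the loss

For an encoder $\Phi$ and an occupancy $Q$, define the distance and the cost
$$
D(x,y)=1-\Phi(x)\cdot\Phi(y),\qquad f(y)=1-r_\Phi(y)=\mathbb E_{x\sim\hat P}D(x,y).
$$
Both lie in $[0,2]$. Define also the reward gap and the contrastive gain
$$
G=\mathbb E_Qf-\mathbb E_{\hat P}f,\qquad I=\log(n+1)-L(\Phi;Q).
$$
Let $D_j=D(x,y_j)$, and let $\bar D$ be the average of $D_0,\dots,D_n$. Since $\mathbb E(\bar D-D_0)=\frac n{n+1}G$,
$$
I=\frac n{n+1}\beta G-R,\qquad
R=\mathbb E\log\left(\frac1{n+1}\sum_{j=0}^ne^{-\beta(D_j-\bar D)}\right)\ge0. \tag{3}
$$
The linearized analysis discards $R$. To estimate it, let $i,j$ be independent uniform indices in $\{0,\dots,n\}$, and put $M=\mathbb E(D_i-D_j)^2$.

**Lemma 5.** *(a) If $\beta D\le1$ everywhere, then $R\le\beta^2M/2$.*

*(b) If $\Phi$ is optimal for $Q$, then $0\le I\le\beta G$ and*
$$
\mathbb E\min\{\beta(D_i-D_j)^2,\ |D_i-D_j|\}\le9G,\qquad M\le18G.
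$$

*Proof.* Put $a_j=-\beta(D_j-\bar D)$. These numbers average to zero, and $\mathbb Ea_j^2=\beta^2M/2$. Part (a) follows from $e^a\le1+a+a^2$ for $|a|\le1$.

For (b), let $\psi(u)=\log\cosh(u/2)$. Concavity of the logarithm gives
$$
\log\mathbb E_je^{a_j}\ge\mathbb E_{i,j}\log\frac{e^{a_i}+e^{a_j}}2=\mathbb E_{i,j}\psi(a_i-a_j).
$$
On $u>0$, the ratio $\psi(u)/u^2$ decreases and $\psi(u)/u$ increases. As $\psi(1)>1/9$, it follows that $\psi(u)\ge\min\{u^2,|u|\}/9$.

A constant encoder has gain zero, so optimality gives $I\ge0$. By (3), both $I$ and $R$ are at most $\beta G$. This proves the first displayed bound. The second follows because $\min\{\beta u^2,|u|\}\ge u^2/2$ for $|u|\le2$. ∎

### B.2 Proof of Theorems 1 and 2

In this subsection, the constants in $O(\cdot)$ are absolute and do not depend on $\delta$. We have $\mathbb E|\hat P(x)-P(x)|\le\nu\sqrt{P(x)}$. Hence, by Markov's inequality, with probability at least $0.9$,
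$$
\sum_{x\in\{0,1,2,g\}}|\hat P(x)-P(x)|\le40\nu,\qquad \hat P(Z)\le20\eta. \tag{4}
$$
Assume (4). Then $\hat P$ and every $Q_\theta$ give each heavy point mass at least $1/5$. The non-heavy points have total $\hat P$-mass $O(\delta)$, and $\mathrm{TV}(\hat P,Q_\theta)=O(\delta)$. In particular,
$$
D(x,y)\le5f(y)\quad\text{for every heavy }x\text{ and every }y. \tag{5}
$$

Fix $\theta<1$ and an encoder optimal for $Q=Q_\theta$. We prove that
$$
W:=\mathbb E_{Q_1}f-\mathbb E_Pf
=t\big(f(0)-\mathbb E_\mu f\big)+(\eta-\sigma)f(0)+\sigma f(o)-\sum_{z\in Z}P(z)f(z) \tag{6}
$$
is negative. Every optimal encoder then strictly prefers $Q_1$ to $Q_\theta$, and so does every convex combination of their rewards. Thus $Q_1$ is the only equilibrium occupancy, which proves both theorems.

Suppose instead that $W\ge0$.

**Step 1. The heavy points are close.** Let $\Lambda$ be the largest value of $D$ between heavy points, attained at $(a,b)$. The event that $i\ne j$, $x=y_i=a$ and $y_j=b$ has probability at least $1/250$. On it, $|D_i-D_j|=\Lambda$. Lemma 5(b) therefore gives
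$$
\Lambda=O\big(G+\sqrt{G/\beta}\big). \tag{7}
$$
Since $G\le2\,\mathrm{TV}(\hat P,Q)=O(\delta)$, we obtain $\Lambda=O(\sqrt\delta)$ and $f(0)\le\Lambda+O(\delta)=O(\sqrt\delta)$.

**Step 2. Every demonstrated point $z$ has $D(0,z)<1/4$.** Step 1 covers the heavy points. The point $g$ can be demonstrated only in Rare. There, $W\ge0$ and $t\ge\eta$ in (6) give $f(g)\le2f(0)+2\delta$, so $D(0,g)=O(\sqrt\delta)$ by (5).

Now let $z$ be light, with $p=\hat P(z)\ge1/N$. Then $Q(z)\le P(z)\le\delta p$. Suppose $D(0,z)\ge1/4$. We replace $\Phi(z)$ by $w=\Phi(0)$, one role at a time, and bound each change in $L$.

*As an anchor.* Condition on $x=z$. By Jensen's inequality, the old expected loss is at least
$$
\log(n+1)+\tfrac n{n+1}\beta\,\Phi(z)\cdot(\mathbb E_Q\Phi-m)\ge\log(n+1)-2\beta\,\mathrm{TV}(\hat P,Q).
$$
The new one is at most $\log(n+1)+\beta f(0)$. So $L$ increases by at most $O(\sqrt\delta)\,p\beta$.

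*As a positive.* Condition on $y_0=z$. The loss is nonincreasing and $1$-Lipschitz in the positive's score. A heavy anchor with vector $v$ has $\|v-w\|\le\sqrt{2\Lambda}$, so
$$
v\cdot(w-\Phi(z))\ge D(0,z)-2\sqrt{2\Lambda}\ge0,
$$
and its loss does not increase. The other anchors have probability $O(\delta)$, and their loss increases by at most $2\beta$.

With probability at least $1/25$, we have $x=y_1=0$. In that case the positive's score rises by at least $\beta/4$. Its softmax weight stays at most $1/2$ throughout, because $y_1$ has the largest possible score. The loss then falls by at least $\beta/8$. In total, $L$ changes by at most $(-1/200+O(\delta))\,p\beta$.

*As a negative.* Let $n_z$ and $n_0$ count the negatives equal to $z$ and to $0$. If $n_0\ge1$, the softmax denominator grows by a factor at most $1+n_z/n_0$. If $n_0=0$, its logarithm grows by at most $2\beta$, and only when $n_z\ge1$. In both cases, the loss increases by at most $2\beta n_z/(n_0+1)$. Moreover,
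$$
\mathbb E\frac{n_z}{n_0+1}=nQ(z)\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,Q(0))}\le\frac{Q(z)}{Q(0)}\le5\delta p .
$$

The three changes sum to at most $(-1/200+O(\sqrt\delta))\,p\beta<0$. This contradicts optimality.

**Step 3. Undemonstrated light points are expensive.** By Step 2, every anchor makes an angle less than $\pi/4$ with $w$. Let $z$ be light with $\hat P(z)=0$. It occurs only as a negative, and $Q(z)>0$ because $\theta<1$.

If $w\cdot\Phi(z)>0$, then $\Phi(z)$ makes an angle less than $3\pi/4$ with every anchor. The vector $-w$ makes an angle greater than $3\pi/4$ with every anchor. Moving $\Phi(z)$ to $-w$ would thus strictly reduce the loss. Hence $D(0,z)\ge1$, and $f(z)\ge1/5$ by (5).

The demonstrated light points have $P$-mass at most $\delta\hat P(Z)\le\eta/2$. Therefore $\sum_ZP(z)f(z)\ge\eta/10$. Also $(\eta-\sigma)f(0)+\sigma f(o)=O(\sqrt\delta)\eta$. Now (6) gives
$$
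\eta/20+W\le t\big(f(0)-\mathbb E_\mu f\big). \tag{8}
$$

**Step 4. The shift is cheap.** We show that
$$
f=O(\Lambda+\eta)\ \text{ on }\operatorname{supp}P\setminus Z,\qquad
f(0)-\mathbb E_\mu f\le O\big((\kappa+\nu)\Lambda+\eta\big). \tag{9}
$$

**Case 1 (Shift).** Every heavy $x$ has $f(x)\le\Lambda+40\eta$. Write $f(0)-\mathbb E_\mu f=\mathbb E_{\hat P}\phi$, where
$$
\phi(x)=D(x,0)-\tfrac12\big(D(x,1)+D(x,2)\big).
$$
With $b=(D(0,1)+D(0,2))/2$, we have $\phi(0)=-b$ and $\phi(1)+\phi(2)=2b-D(1,2)$. Thus
$$
\sum_{x\text{ heavy}}P(x)\phi(x)\le(2P(1)-P(0))\,b=(\kappa-\eta)b\le\kappa\Lambda.
$$
We have $|\phi|\le\Lambda$ on heavy points and $|\phi|\le2$ everywhere. So (4) gives $\mathbb E_{\hat P}\phi\le(\kappa+40\nu)\Lambda+40\eta$.

**Case 2 (Rare).** By (8), $f(g)<f(0)$. For heavy $x$, (5) then gives
$$
f(x)\le\Lambda+5\hat P(g)f(0)+40\eta\le\Lambda+\tfrac12f(0)+40\eta.
$$
Taking $x=0$ yields $f(0)=O(\Lambda+\eta)$, and the same bound follows at $1$, $2$ and $g$. Since $\kappa=1/3$, this proves (9).

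**Step 5. The contradiction.** By (7), $\omega\Lambda=O(G+\sqrt{\eta G})=O(G+\eta)$. Since $G\le2$ and $\beta\ge1$, we also have $\Lambda=O(\sqrt G)$. Combining (2), (8) and (9),
$$
\eta/20+W\le O(\delta^2)(\omega\Lambda+\nu\Lambda+\eta)\le O(\delta^2)(G+\eta+\nu^2). \tag{10}
$$
On the other hand, (4), (9) and (10) give
$$
G=\theta W+\mathbb E_Pf-\mathbb E_{\hat P}f
\le W+O(\nu\Lambda+\eta)
\le O(\delta^2)G+O(\nu\sqrt G+\eta+\nu^2).
$$
Hence $G=O(\eta+\nu^2)$, which is $O(\eta/\delta)$ by (1). Substituting into (10) yields $\eta/20\le O(\delta)\eta$. This is false for small $\delta$, so $W<0$. ∎

### B.3 Proof of Theorem 3

**Step 1. The loss detects a mismatch.** Suppose $\hat P$ is $\lambda$-spread, and let $T=\mathrm{TV}(\hat P,Q)$. We show that an optimal encoder has
$$
I\ge\lambda^2T^2/512. \tag{11}
$$
Set $l_x=1$ where $Q(x)>\hat P(x)$, and $l_x=1-\lambda$ elsewhere. Each number $\hat P(x)l_x$ is at most $(1-\lambda)/2$, which is at most half their sum. They are therefore the side lengths of a closed planar polygon, possibly degenerate. So there are vectors $v_x\in\mathbb R^2$ with $\|v_x\|=l_x$ and $\mathbb E_{\hat P}v=0$. They satisfy
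$$
\mathbb E_Q\|v\|^2-\mathbb E_{\hat P}\|v\|^2=T\big(1-(1-\lambda)^2\big)\ge\lambda T.
$$
One of their two coordinates, call it $u$, therefore satisfies
$$
|u|\le1,\qquad \mathbb E_{\hat P}u=0,\qquad \mathbb E_Qu^2-\mathbb E_{\hat P}u^2\ge\lambda T/2.
$$

Let $s=\lambda T/(32\beta)$, and place $x$ at angle $\sqrt s\,u_x$ on a great circle. This encoder has
$$
\tfrac s2(u_x-u_y)^2-s^2\le D(x,y)\le\tfrac s2(u_x-u_y)^2\le2s.
$$
Consequently $G\ge s\lambda T/4-s^2\ge0$ and $M\le2s^2$. By (3) and Lemma 5(a), its gain is at least $\beta s\lambda T/8-2\beta^2s^2=\lambda^2T^2/512$. This proves (11).

**Step 2. An optimal reward has small variance.** We show that every optimal encoder satisfies
$$
\operatorname{Var}_{\hat P}f\le AG,\qquad A=1648\min\{n,\beta\}. \tag{12}
$$
Jensen's inequality over the anchor gives
$$
M\ge\mathbb E\big(f(y_i)-f(y_j)\big)^2\ge\frac{2n\operatorname{Var}_{\hat P}f+2n^2\operatorname{Var}_Qf}{(n+1)^2}.
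$$
Since $M\le18G$, we obtain $\operatorname{Var}_{\hat P}f\le36nG$ and $\operatorname{Var}_Qf\le36G$.

For the bound in terms of $\beta$, we compare $\Phi$ with an encoder flattened in the reward direction. We may assume $m\ne0$, since otherwise $f$ is constant. Put
$$
w=m/\|m\|,\qquad \ell_x=w\cdot\Phi(x),\qquad V=\operatorname{Var}_{\hat P}\ell,\qquad U=\mathbb E_Q(\ell-\mathbb E_{\hat P}\ell)^2 .
$$
Then $\|m\|^2V=\operatorname{Var}_{\hat P}f$ and $\|m\|^2U=\operatorname{Var}_Qf+G^2\le38G$.

With $\alpha=1/64$ and $s=\alpha/\beta$, define the unit vectors
$$
\Phi'(x)=\zeta_xw+\sqrt s\,\big(\Phi(x)-\ell_xw\big),\qquad \zeta_x=\sqrt{1-s+s\ell_x^2}.
$$
Primes will denote quantities for $\Phi'$. On $[-1,1]$, $\zeta$ is an $s$-Lipschitz function of $\ell$. Therefore $D'=s(D-\chi/2)$, where
$$
\chi(x,y)=(\ell_x-\ell_y)^2-(\zeta_x-\zeta_y)^2/s
$$
lies between $(1-s)(\ell_x-\ell_y)^2$ and $(\ell_x-\ell_y)^2$. It follows that
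$$
G'\ge sG+\tfrac s2\big(2(1-s)V-V-U\big)\ge\tfrac s2(V/2-U).
$$
Write $\chi_j=\chi(x,y_j)\in[0,4]$. Then $\mathbb E(\chi_i-\chi_j)^2\le8\,\mathbb E\chi_j\le8(2V+U)$, so $M'\le s^2(2M+8V+4U)$. Since $\beta D'\le1$, (3) and Lemma 5 give
$$
I'\ge\frac{\alpha V}8-\frac{\alpha U}2-\alpha^2(18G+4V+2U)\ge\alpha\left(\frac V{16}-U-G\right).
$$
By optimality, $I'\le I\le\beta G$. Thus $V\le16(64\beta G+G+U)$. Multiplying by $\|m\|^2\le1$ gives $\operatorname{Var}_{\hat P}f\le1648\beta G$, which completes (12).

**Step 3. The gap at an equilibrium is small.** Let $\Delta=\sqrt{\hat P}-\sqrt P$ and $h=\|\Delta\|_2$. We use the standard bounds
$$
\mathrm{TV}(P,\hat P)\le h,\qquad
\mathbb Eh^2\le\mathbb E\,\mathrm{KL}(\hat P\|P)\le\mathbb E\sum_{x:P(x)>0}\frac{(\hat P(x)-P(x))^2}{P(x)}\le\frac kN. \tag{13}
$$
Let $Q$ be an equilibrium occupancy. The expert is a feasible policy, so some encoder optimal for $Q$ has $\mathbb E_Qf\le\mathbb E_Pf$. For this encoder, use $P-\hat P=\Delta^2-2\sqrt{\hat P}\,\Delta$, the Cauchy–Schwarz inequality and (12):
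$$
G\le\sum_x\big(P(x)-\hat P(x)\big)\big(f(x)-\mathbb E_{\hat P}f\big)
\le2h^2+2h\sqrt{AG}\le2(A+1)h^2+G/2 .
$$
Hence $I\le\beta G\le4\beta(A+1)h^2$.

If $h\le\kappa/4$, then $\hat P$ is $(\kappa/2)$-spread. So (11) and the triangle inequality give
$$
\mathrm{TV}(P,Q)\le C\sqrt{\beta\min\{n,\beta\}}\;h/\kappa .
$$
If $h>\kappa/4$, the same bound is trivial for $C\ge4$. It holds for all equilibria at once, so taking expectations with (13) proves the theorem. ∎

### B.4 Proof of Proposition 4

**(a)** For distributions $p,q$ with midpoint $\bar p$, put
$$
S=\mathrm{KL}(p\|\bar p)+\mathrm{KL}(q\|\bar p),\qquad S_\triangle=\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)}.
$$
Topsøe (2000) proves $S_\triangle/2\le S\le(\log2)S_\triangle$. With $H=\|\sqrt p-\sqrt q\|_2$, a termwise comparison gives $H^2\le S_\triangle\le2H^2$. Hence $H^2/2\le S\le2H^2$.

GAIL minimizes $S$ against $\hat P$, and $P$ is feasible. Its occupancy $Q$ therefore has $H(\hat P,Q)\le2h$ and $H(P,Q)\le3h$. This gives $\mathrm{TV}(P,Q)\le3h$ and $\sqrt{Q(x)}\ge\sqrt{P(x)}-3h$ for every $x$. Both claims follow from (13) and Markov's inequality.

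**(b)** Let $I^*(Q)$ be the largest gain against $Q$. Fix an encoder and an anchor, and let $F$ be $\log(n+1)$ minus the sample loss. By symmetry, $\mathbb Ee^F=1$ when all of $y_0,\dots,y_n$ have law $P$. The Donsker–Varadhan inequality, $\mathbb E_pF\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^F$, then gives $I^*(P)\le\mathrm{KL}(\hat P\|P)$.

The chosen occupancy $Q$ minimizes $I^*$, so $I^*(Q)\le\mathrm{KL}(\hat P\|P)$. If $h\le\kappa/4$, then (11) yields
$$
\mathrm{TV}(P,Q)\le h+46\sqrt{\mathrm{KL}(\hat P\|P)}\,/\kappa .
$$
Otherwise $\mathrm{TV}(P,Q)\le4h/\kappa$. Taking expectations with (13) finishes the proof. ∎
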